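# Error propagation in the limited-memory BNS method with corrections for conjugacy

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The modified BNS method of Vlček and Lukšan corrects each pair of difference vectors by pairs which were themselves corrected, so a stored pair depends on the whole history of the process. We ask whether this history is forgotten when the objective function becomes quadratic, and show that it need not be. With one correction vector, the angular error of the stored pairs cannot grow on a quadratic function if each correction keeps at least one half of the curvature $s^Ty$, and this constant is sharp. With two or more vectors, no fraction below one prevents exponential first-order growth for suitably prescribed steps. For the published algorithm, with all safeguards and unit stepsizes, we give two examples. In the first, the function equals $|x|^2/2$ near the solution, but convergence is only linear. In the second, of dimension $K+3$, a Hessian perturbation of order $(2/3)^{K/2}$ causes a relative error above $1/2$ in iteration $K$. For uniformly convex functions with Lipschitz Hessian, $O(\log k)$ additional gradients in $k$ iterations make the error decay geometrically and make the full-memory variant Q-superlinearly convergent. This order is optimal among deterministic gradient-span methods which preserve the conjugate unit-step iterations on quadratic functions and control the error independently of the dimension.

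**Keywords:**
Unconstrained minimization, limited-memory variable metric methods, conjugate directions, error propagation, superlinear convergence, lower bounds

## 1 Introduction

This report concerns the stability of the variable metric method proposed by Vlček and Lukšan [14] for the problem

$$\min f(x):\ x\in\mathcal R^N .$$

We work in exact arithmetic and write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $b_k=s_k^Ty_k$. The steps are $s_k=t_kd_k$, $d_k=-H_kg_k$, where $H_0=I$ and $t_k>0$ satisfies the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\varepsilon_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2g_k^Ts_k,\tag{1.1}$$

with $0<\varepsilon_1<1/2$, $\varepsilon_1<\varepsilon_2<1$. The value $t_k=1$ is tried first and is taken if it satisfies (1.1).

The BNS method [3] obtains $H_{k+1}$ from $\zeta_kI$, $\zeta_k=b_k/|y_k|^2$, by the BFGS updates

$$H\mapsto ss^T/b+(I-sy^T/b)H(I-ys^T/b)\tag{1.2}$$

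with the last $\min(k+1,m)$ pairs $(s_i,y_i)$. The method in [14], which extends the one-vector corrections of [13], uses instead the pairs

$$\tilde s_k=P_ks_k,\quad \tilde y_k=P_k^Ty_k,\quad \tilde b_k=\tilde s_k^T\tilde y_k,\qquad P_k=I-\sum\nolimits_{i\in\underline{\mathcal I}_k}\tilde s_i\tilde y_i^T/\tilde b_i .\tag{1.3}$$

Here $\underline{\mathcal I}_0=\emptyset$, $\mathcal I_k=\underline{\mathcal I}_k\cup\{k\}$ and $\underline{\mathcal I}_k\subset\{i\in\mathcal I_{k-1}:i\ge k-n\}$, where $n$, $1\le n<m$, limits the number of correction vectors. By Theorem 2.2 in [14],

$$\tilde s_i^T\tilde y_j=0,\qquad H_{k+1}\tilde y_i=\tilde s_i,\qquad i,j\in\mathcal I_k,\ j\ne i.\tag{1.4}$$

We refer to Algorithm 4.2 in [14] as Algorithm VL. It examines the candidates $i$ from the newest to the oldest and keeps an index only if, after its inclusion,

$$\tilde b_k\ge\delta_1b_k,\qquad|\tilde s_i|\le\Delta|s_i|,\qquad|\tilde y_i|\le\Delta|y_i|,\tag{1.5}$$

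$$\tilde\Delta_i^k=\frac{(\tilde s_i^Ty_k-s_k^T\tilde y_i)^2}{b_k\tilde b_i}\le\delta_2,\quad \frac{(\tilde s_i^Ty_k)^2+(s_k^T\tilde y_i)^2}{b_k\tilde b_i}\ge\delta_4,\quad \ddot a_k\ge\delta_5b_k,\quad\tilde c_k\ge\delta_6b_k.\tag{1.6}$$

Here $\tilde c_k=\tilde s_k^TH_k^{-1}\tilde s_k$ and $\ddot a_k=\tilde y_k^T\ddot H\tilde y_k$, where $\ddot H$ is the matrix to which the update with $(\tilde s_k,\tilde y_k)$ is applied. For $i=k-1$ there are no other tests. The further tests for older indices will play no role. The *standard parameters* are those of the experiments in [14]: $\delta_1=\varepsilon_1=10^{-4}$, $\delta_2=10^{-2}$, $\delta_4=10^{-10}$, $\delta_5=10^{-5}$, $\delta_6=10^{-3}$, $\Delta=1000$, $\varepsilon_2=0.8$. The *full-memory variant* has the same $H_1$ and afterwards obtains $H_{k+1}$ by one update of $H_k$.

The BNS method discards every pair after $m$ iterations, whereas recurrence (1.3) can pass a pair on indefinitely. Given a symmetric positive definite matrix $G$, usually the Hessian at the minimizer, we define the *defect*

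$$e_k=|G^{-1/2}(\tilde y_k-G\tilde s_k)|\big/\sqrt{\tilde b_k}.\tag{1.7}$$

For non-corrected pairs the analogous quantity tends to zero as the iterates approach a nondegenerate minimizer. This fact underlies the local theory of quasi-Newton methods. We ask whether the corrected pairs have the same property and, if not, what it costs to restore it. In [14] it is remarked that additional correction vectors may harm stability, but the effect is not analyzed.

Recursive corrections which replace exact line searches go back to Dixon [6], see also [8] and the recent paper [1]. These works deal with termination and equivalence of methods. The closest stability results known to us concern short recurrences in Anderson acceleration. Tang et al. [11] monitor an upper bound for propagated rounding errors and restart when it is large, and Wei et al. [15] prove local convergence with restarts. There both vectors of a pair are corrected with the same coefficients, and a restart abandons the Krylov space. In (1.3) the coefficients differ, which creates another mechanism of error transport. Our remedy keeps the Krylov space, and its cost has a matching lower bound. The linear convergence of conjugate gradients with a wrong initial direction [4], [10] is a different phenomenon, since the difference vectors there are exact.

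Section 2 treats recurrence (1.3) for prescribed steps, and Section 3 treats actual runs of Algorithm VL. A modification is stated in Section 4 and analyzed in Section 5. The lower bound is proved in Section 6. Symbols $|\cdot|$, $\|\cdot\|$ stand for the Euclidean and spectral norms, and $C$ for positive constants which may change from line to line.

## 2 Propagation of the defect

Formulas (1.3) and (1.7) are invariant under the substitution $s\to G^{1/2}s$, $y\to G^{-1/2}y$, $G\to I$. We can thus suppose $G=I$ in the proofs of this section. Let $D_k=\tilde y_k-\tilde s_k$. From $D_k=P_k^T(y_k-s_k)+(P_k^T-P_k)s_k$ we get

$$D_k=P_k^T(y_k-s_k)+\sum\nolimits_{i\in\underline{\mathcal I}_k}\big[(s_k^TD_i)\,\tilde s_i-(s_k^T\tilde s_i)\,D_i\big]/\tilde b_i .\tag{2.1}$$

The second term in brackets is small relative to $D_i$ if $s_k$ is nearly conjugate to $\tilde s_i$. The first term, caused by the different coefficients in (1.3), need not be.

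### 2.1 One correction vector

Let $\psi_k$ be the angle between $G^{1/2}\tilde s_k$ and $G^{-1/2}\tilde y_k$. Its evolution can be described exactly.

**Theorem 2.1.** *Let $y_k=Gs_k$, $\underline{\mathcal I}_k=\{k-1\}$ and $\tilde b_{k-1},\tilde b_k>0$. Let $\gamma$ be the distance of $G^{1/2}s_k$ from the span of $G^{1/2}\tilde s_{k-1}$ and $G^{-1/2}\tilde y_{k-1}$. Then*

$$\tan^2\psi_k=\Big[1+\frac{\gamma^2(b_k-2\tilde b_k)}{\tilde b_k^2}\Big]\tan^2\psi_{k-1},\qquad e_k^2=\frac{b_k-\gamma^2}{\tilde b_k}\tan^2\psi_{k-1}.\tag{2.2}$$

**Proof.** Put $P=P_k$ and $\tau=\tan\psi_{k-1}$. If $\tau=0$, then $P=P^T$ and $\tilde s_k=\tilde y_k$. Otherwise $\tilde s_{k-1},\tilde y_{k-1}$ span a plane. Write $s_k=z+w$ with $z$ in this plane and $w$ orthogonal to it, so that $|w|=\gamma$. Then $\tilde s_k=Pz+w$, $\tilde y_k=P^Tz+w$ and $\xi:=z^TPz=\tilde b_k-\gamma^2$.

On the plane, $P^T-P$ is $\tau$ times a rotation by the right angle. Hence $|D_k|=\tau|z|$, which gives the second relation. Since $(Pz)^TP^Tz=\xi$, it also gives

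$$|Pz|^2+|P^Tz|^2=2\xi+\tau^2|z|^2 .$$

The restriction of $P$ to the plane is $pq^T$, where $p\perp\tilde y_{k-1}$, $q\perp\tilde s_{k-1}$ and $q^Tp=1$. Thus $|p|^2|q|^2=1+\tau^2$ and $|Pz|^2|P^Tz|^2=(1+\tau^2)\xi^2$. Consequently

$$|\tilde s_k|^2|\tilde y_k|^2=(|Pz|^2+\gamma^2)(|P^Tz|^2+\gamma^2)=\tilde b_k^2+\tau^2(\xi^2+\gamma^2|z|^2).$$

It remains to substitute $\xi=\tilde b_k-\gamma^2$ and $|z|^2=b_k-\gamma^2$. □

For $n=1$ and $\delta_1\ge1/2$, the angle therefore never increases in a region where $f$ is quadratic. The constant is sharp for $N\ge3$. Indeed, take $z$ parallel to $\tilde s_{k-1}$ and $\gamma^2=\delta_1b_k$. Then $\tilde b_k=\delta_1b_k$, and $\tan^2\psi$ is multiplied by $(1-\delta_1)/\delta_1$. Moreover, no value of $\delta_1$ forces a decrease, because the angle is conserved for $\gamma=0$.

### 2.2 More correction vectors

For $n\ge2$ there is no such threshold. In this subsection $G=I$, all available indices are used, i.e. $\underline{\mathcal I}_k=\{i\ge0:k-n\le i<k\}$, and only the first two pairs are perturbed:

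$$y_0=s_0+\tau w_0,\qquad y_1=s_1+\tau w_1,\qquad y_k=s_k,\quad k\ge2.\tag{2.3}$$

**Theorem 2.2.** *Let $n\ge2$, $N\ge n+3$ and $\lambda>1$. There are vectors $w_0,w_1$ and $s_k$, $k\ge0$, independent of $\tau$, such that for all $k,j\ge0$*

$$\lim_{\tau\to0}b_k/\tilde b_k\le1+(\lambda-1)(\lambda+1)^2,\qquad\lim_{\tau\to0}e_{jn}/e_0=\lambda^{2j}.\tag{2.4}$$

**Proof.** (i) Let $n=2$. Put $\mu=\sqrt{\lambda-1}$, $\nu=\sqrt{\lambda^2-\lambda+1}$ and $a=(\lambda+1)\mu$. Then $\mu^2+\nu^2=\lambda^2$ and $\nu^2-\lambda\mu^2=1$. On the span of orthonormal vectors $u_0,u_1,u_2,z$ define an orthogonal map $Q$ by

$$Qu_0=u_1,\quad Qu_1=u_2,\quad Qu_2=-(\mu u_0+\nu z)/\lambda,\quad Qz=(\mu z-\nu u_0)/\lambda .$$

Any three consecutive vectors $u_k=Q^ku_0$ are orthonormal. Set $s_0=u_0$, $s_1=u_1$ and $s_k=u_k+au_{k-1}$ for $k\ge2$. For $\tau=0$ we have $\tilde s_k=\tilde y_k=u_k$ and $b_k/\tilde b_k\le1+a^2$. For fixed $k$, these vectors are smooth functions of $\tau$ near zero.

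Let $p=a\mu/\lambda$, $w_0=pu_0+\mu u_1+u_2$ and $w_k=(-\lambda Q)^kw_0$. Then

$$w_1=\mu u_0-\lambda pu_1-\lambda\mu u_2+\nu z,\qquad w_2=u_0-\lambda\mu u_1+\lambda^2pu_2-a\nu z .$$

We claim that $D_k=\tau w_k+O(\tau^2)$. This is clear for $k=0$. For $k=1$ it follows from (2.1) and $u_1^Tw_0=u_0^Tw_1$. For $k\ge2$ it suffices by (2.1) to verify

$$w_k=\sum\nolimits_{i=k-2}^{k-1}\big[(s_k^Tw_i)u_i-(s_k^Tu_i)w_i\big].\tag{2.5}$$

For $k=2$ the right side is $(1+a\mu)u_0-\lambda(\mu+ap)u_1-aw_1=w_2$. The other cases follow by applying $(-\lambda Q)^{k-2}$. Hence $e_k/e_0\to\lambda^k$.

(ii) For $n>2$, place the pairs number $2j$, $2j+1$ from (i) at positions $jn$, $jn+1$. At the remaining positions let $s_k=y_k$ run cyclically through $n-1$ orthonormal vectors orthogonal to $u_0,u_1,u_2,z$. Any $n$ consecutive positions contain two original and $n-2$ inserted pairs. Thus the inserted pairs are never changed, and the original ones are corrected as in (i). □

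Taking $\lambda$ close to one, we see that for any $\delta_1<1$ the test $\tilde b_k\ge\delta_1b_k$ admits exponential amplification. In (i) the second correction vector has zero coefficient for $\tau=0$, as in Theorem 3.3 of [14]. Nevertheless it is this vector which causes the growth: for $a<1$, its omission makes the amplification bounded by Theorem 2.1.

The next theorem shows that for $n=2$ the example is asymptotically the worst one.

**Theorem 2.3.** *Let $n=2$, $0<\omega\le1$, and let the vectors in (2.3) be arbitrary, with $0<b_k\le(1+\omega)\tilde b_k$ for $\tau=0$ and all $k$. Then $\lim_{\tau\to0}e_k/|\tau|\le C\Gamma^{k/2}$, where $\Gamma>1$ solves $\Gamma^2=\omega\Gamma+1$ and $C$ does not depend on $k$.*

**Proof.** Scale the pairs so that $\tilde s_k=u_k$, $|u_k|=1$, for $\tau=0$. For $k\ge2$ we then have $s_k=u_k+a_1u_{k-1}+a_2u_{k-2}$ with $a_1^2+a_2^2\le\omega$. Let $w_k$ now denote the derivative of $D_k$ at $\tau=0$. These vectors satisfy (2.5), and (1.4) gives $u_{k-1}^Tw_{k-2}=u_{k-2}^Tw_{k-1}=:F$.

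For $i=1,2$, write the component of $w_{k-i}$ orthogonal to $u_{k-1},u_{k-2}$ as $\xi_iu_k+z_i$ with $z_i\perp u_k$. Then (2.5) becomes

$$w_k=\xi_1u_{k-1}+\xi_2u_{k-2}-a_1(\xi_1u_k+z_1)-a_2(\xi_2u_k+z_2).$$

The quantity $V_k=F^2/\Gamma+\xi_2^2+|z_2|^2+\Gamma(\xi_1^2+|z_1|^2)$ therefore satisfies $|w_k|^2\le CV_k$ and

$$V_{k+1}=\xi_1^2/\Gamma+F^2+|z_1|^2+\Gamma\big(\xi_2^2+|a_1z_1+a_2z_2|^2\big)\le\Gamma V_k,$$

where we used $|a_1z_1+a_2z_2|^2\le\omega(|z_1|^2+|z_2|^2)$. □

For $\omega=(\lambda-1)(\lambda+1)^2\to0$, both $\lambda$ and $\Gamma^{1/2}$ equal $1+\omega/4+O(\omega^2)$.

## 3 Results for functions near to quadratic

The steps in Section 2 were prescribed. We now show that both conservation and amplification of the defect occur when Algorithm VL generates the steps. Throughout this section the parameters are standard and $1\le n<m$ are arbitrary. We use the $C^3$ function $\phi(t)=\max(1-t,0)^4$.

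### 3.1 A defect which is never forgotten

**Theorem 3.1.** *Let $N\ge2$ and $10^{-5}\le c\le1/50$. There are a point $x_0$, $|x_0|>1$, and a $C^3$ function $f$ with $\|\nabla^2f-I\|\le21c$ and $f(x)=|x|^2/2$ for $|x-x_0|\ge1/2$, such that*

- *(a) in Algorithm VL and in its full-memory variant, every unit step is an exact line search, $e_k=c/\sqrt{1-c^2}$ for $k\ge0$, and $|x_{k+1}|=c|x_k|>0$ for $k\ge1$,*
- *(b) the non-corrected BNS method finds the minimizer in at most $m+2$ steps.*

**Proof.** (i) Let $\tau=c/\sqrt{1-c^2}$, let $v_0,z$ be orthonormal, and put

$$x_0=\tau z-v_0,\qquad f(x)=|x|^2/2-\tau\,z^T(x-x_0)\,\phi(4|x-x_0|^2).$$

For $|\xi|=r\le1$, the Hessian of $z^T\xi\,\phi(|\xi|^2)$ has norm at most $6r|\phi'|+4r^3|\phi''|=24r(1-r^2)(1-r^4)<10$. Hence $\|\nabla^2f-I\|\le20\tau\le21c$.

We have $g_0=-v_0$, and the added term vanishes on the first search line. The unit step is thus exact and gives $x_1=g_1=\tau z$, $y_0=v_0+\tau z$ and $\zeta_0=1/(1+\tau^2)$. Put $v_1=(z-\tau v_0)/\sqrt{1+\tau^2}$, so that $|v_1|=1$ and $v_0^Tv_1=-c$. Let $v_0^*,v_1^*$ be the dual basis of the plane spanned by $v_0,v_1$, and extend both sequences with period two. Then $y_0=v_0^*$, and (1.2) gives $d_1=-(v_1^Tx_1)v_1$.

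(ii) Let $k\ge1$. Suppose that $x_k\ne0$ lies in the plane, $x_k\perp v_{k-1}$, and $d_k=\xi_kv_k$ with $\xi_k=-v_k^Tx_k$. Suppose also that each earlier pair is a multiple of $(v_i,v_i^*)$ and that $\mathcal I_{k-1}\subset\{k-2,k-1\}$. By (i) this holds for $k=1$.

The unit step is exact, $x_{k+1}=(I-v_kv_k^T)x_k$ has length $c|x_k|$, and $y_k=s_k$. The correction with index $k-1$ gives

$$\tilde s_k=\xi_kv_k,\qquad\tilde y_k=\xi_k(v_k+cv_{k-1}^*)=\xi_kv_k^*.$$

Thus $\tilde b_k=\tilde c_k=b_k$ and $e_k=c|v_{k-1}^*|=\tau$. Both fractions in (1.6) equal $c^2$, and $|v_k^*|=(1-c^2)^{-1/2}<\Delta$.

If the pair $k-2$ enters $\ddot H$, then $\ddot Hv_k^*=v_k$ and $\ddot a_k=b_k$. Otherwise $\ddot a_k=\zeta|\tilde y_k|^2\ge b_k$, where $\zeta$ is $1$ or $\zeta_0$. Index $k-1$ is therefore kept. Index $k-2$ is not, since its inclusion would give $\tilde b_k=0$. Finally, $g_{k+1}=-\xi_{k+1}v_{k-1}^*$, so $d_{k+1}=\xi_{k+1}v_{k+1}$ by (1.4). This proves (a) by induction.

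(iii) For $|x-x_0|\le1/2$ we have $f(x)\ge1/8-\tau/2>f(x_1)$. The BNS method thus has $y_k=s_k$ for all $k\ge1$. Unless it stops earlier, $H_{m+1}=I$ and $x_{m+2}=0$. □

In particular, the corrections can destroy the superlinear convergence of the BFGS method.

### 3.2 A defect which grows exponentially

We first construct a quadratic function from prescribed conjugate gradient coefficients, a device which goes back to [7]. Let $\beta\in(0.9,0.91)$ be the positive root of $544\beta^2-400\beta-81=0$, and let $\rho_k=\beta^{\lceil k/2\rceil}$. Put $\theta_k=8/5$ for even $k\ge0$, $\theta_k=1/5$ for odd $k\ge1$, and $\theta_{-1}=1$. Define $\alpha_0=5/8$ and

$$\theta_{k+1}\alpha_{k+1}=\frac{\theta_k^2E_k+(1-\theta_{k-1})^2E_{k-1}}{\theta_k^2\rho_{k+1}+(1-\theta_k-\theta_{k-1})^2\rho_k+(1-\theta_{k-1})^2\rho_{k-1}},\qquad E_k=\alpha_k\rho_k,\tag{3.1}$$

where terms with the factor $1-\theta_{-1}$ are omitted. Let $a_k=(1-\theta_{k-1})\sqrt{E_{k-1}}/(\theta_k\sqrt{E_k})$ for $k\ge1$.

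**Lemma 3.1.** *We have $1/21\le\alpha_k\le21$, the even terms $\alpha_{2i}$ decrease, and $2.6\le\alpha_i/\alpha_j\le34$ for odd $i$ and even $j$. Moreover,*

$$1/4\le a_k^2\le9,\qquad a_{2k}^2\ge0.65,\qquad|a_{2k}a_{2k-1}|\ge3/2,\qquad k\ge1.\tag{3.2}$$

**Proof.** Relation (3.1) gives $\alpha_1=5\alpha_0/(1+\beta)$ and, for $k\ge1$,

$$\alpha_{k+1}=\frac{5(\beta\alpha_k+9\alpha_{k-1})}{8(17\beta+9)}\quad(k\text{ odd}),\qquad\alpha_{k+1}=\frac{5(4\alpha_k+\alpha_{k-1})}{4\beta+2}\quad(k\text{ even}).$$

By the choice of $\beta$, these two recurrences have the solution $1,R,1,R,\dots$ with $R=20/(4\beta-3)\in(31,33.4)$. Hence, from the third term on, each term of the sequence $\alpha_0,\alpha_1/R,\alpha_2,\alpha_3/R,\dots$ is a convex combination of the two preceding ones. Since $\alpha_1/R<\alpha_0$, its even terms decrease, its odd terms increase, and every odd term lies below every even term. This gives the assertions on $\alpha_k$.

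Inequalities (3.2) follow from $a_k^2=9\alpha_{k-1}/(\beta\alpha_k)$ for odd $k$ and $a_k^2=\alpha_{k-1}/(4\alpha_k)$ for even $k$. □

Choose orthogonal vectors $r_0,\dots,r_{N-1}$ with $|r_k|^2=\rho_k$, put $r_N=0$, and define

$$h_k=-E_k\sum_{j=0}^k\frac{r_j}{\rho_j},\qquad A=\sum_{k=0}^{N-1}\frac{(r_{k+1}-r_k)(r_{k+1}-r_k)^T}{E_k},\qquad q(x)=r_0^Tx+\tfrac12x^TAx.\tag{3.3}$$

The product $h_k^Tr_j$ equals $-E_k$ for $j\le k$ and zero otherwise. Thus $Ah_k=r_{k+1}-r_k$, and the vectors $u_k=h_k/\sqrt{E_k}$ are $A$-orthonormal.

In the basis $r_k/|r_k|$ we have $A=(I-T)\,\mathrm{diag}(1/\alpha_k)\,(I-T)^T$, where $T$ is a weighted shift with $\|T\|\le1$ and $\|T^2\|\le\sqrt\beta$. Hence $\|(I-T)^{-1}\|\le2/(1-\sqrt\beta)$. By Lemma 3.1, the spectrum of $A$ lies in an interval $[\underline A,\overline A]\subset(0,\infty)$ independent of $N$.

**Lemma 3.2.** *Apply Algorithm VL to $q$ with $x_0=0$. For $k\le N-2$, the unit step is accepted, index $k-1$ is kept if $k\ge1$, and*

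$$s_k=\theta_kh_k+(1-\theta_{k-1})h_{k-1},\quad\tilde s_k=\theta_kh_k,\quad\tilde y_k=A\tilde s_k,\quad g_{k+1}=\theta_kr_{k+1}+(1-\theta_k)r_k.\tag{3.4}$$

**Proof.** We have $d_0=-r_0=\theta_0h_0$. Suppose that (3.4) holds for smaller indices and that $d_k$ equals the vector $s_k$ in (3.4).

(i) For the unit step we obtain the stated $g_{k+1}$ and

$$-g_k^Ts_k=\theta_kE_k+(1-\theta_{k-1})^2E_{k-1},\qquad b_k=\theta_k^2E_k+(1-\theta_{k-1})^2E_{k-1}.$$

Thus $1/5\le b_k/|g_k^Ts_k|\le8/5$. For a quadratic function, (1.1) requires exactly that this ratio lie in $[1-\varepsilon_2,2-2\varepsilon_1]$, so the step is accepted. The denominator in (3.1) is $|y_k|^2$, hence $\zeta_k=\theta_{k+1}\alpha_{k+1}$.

(ii) Let $k\ge1$. Indices $i<k-1$ have zero coefficients in (1.3), and index $k-1$ gives the stated $\tilde s_k,\tilde y_k$. We check the tests for this index.

Since $b_k/\tilde b_k=1+a_k^2$, we have $b_k/10\le\tilde b_k\le4b_k/5$. The two fractions in (1.6) equal $0$ and $2(1-\tilde b_k/b_k)\ge2/5$. Further, $\tilde c_k=-g_k^Ts_k-(s_k^T\tilde y_{k-1})^2/\tilde b_{k-1}=\theta_kE_k\ge b_k/16$. As $\tilde y_k$ is orthogonal to all earlier $\tilde s_i$, we get $\ddot a_k=b_k|\tilde y_k|^2/|y_k|^2\ge b_k/100$, using $|\tilde y_k|^2\ge\rho_k/25$ and $|y_k|^2\le4\rho_k$.

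For $i\le k$ we have $|h_i|^2\le2\alpha_i^2\rho_i/(1-\beta)$ and $|s_i|\ge|s_i^Tr_i|/|r_i|=\theta_i\alpha_i\sqrt{\rho_i}$, so $|\tilde s_i|\le5|s_i|$. Also $|\tilde y_i|^2\le3\theta_i^2\rho_{i+1}\le3|y_i|^2$. All tests are passed.

(iii) The stored vectors are mutually conjugate and orthogonal to $r_{k+1}$. Hence (1.2) gives $H_{k+1}Ah_k=h_k$ and

$$H_{k+1}r_{k+1}=\zeta_k(r_{k+1}-\rho_{k+1}h_k/E_k)=-\theta_{k+1}h_{k+1}.$$

Since $g_{k+1}=r_{k+1}-(1-\theta_k)Ah_k$, the vector $d_{k+1}$ has the required form. □

Let $\mathcal K_J$ be the span of $r_0,\dots,r_{J-1}$, with $\mathcal K_0=\{0\}$, and let $x_k$ be the iterates from Lemma 3.2. The case $J=0$ of the next theorem gives the announced amplification. General $J$ is needed in Section 6.

**Theorem 3.2.** *Let $J,K$ be even, $0\le J<K\le N-3$, and $\epsilon=(2/3)^{(K-J)/2}$. There are a $C^3$ function $f$ and a symmetric matrix $G$, $A\preceq G\preceq3A$, such that, with an absolute constant $C$,*

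- *(a) $\|\nabla^2f-G\|\le C\epsilon$, the Hessian has Lipschitz constant $C\epsilon\beta^{-J/4}$, and $f$ is quadratic with Hessian $G$ near the level set $\{x:f(x)\le f(x_{J+1})\}$,*
- *(b) $f$ and $q$ have the same values and gradients on $\mathcal K_J$ and at $x_0,\dots,x_{K+1}$, so iterations $0,\dots,K$ of Algorithm VL are the same for both functions,*
- *(c) $e_K>1/2$, and in iteration $K+1$ for $f$, index $K$ fails the test $\tilde\Delta_K^{K+1}\le\delta_2$.*

**Proof.** (i) Choose $\nu_J,\dots,\nu_K$ with $\nu_j=-a_j\nu_{j-1}$ for $J<j\le K$ and $\sum\nu_j^2=1$. By (3.2), $|\nu_J|\le\epsilon$ and

$$1\le\nu_K^2\,(1+1/0.65)/(1-4/9)\le5\nu_K^2.\tag{3.5}$$

Put $v=\sum_{j=J}^K\nu_jAu_j$, $G=A+2vv^T$ and $\eta=\nu_J\theta_J\sqrt{E_J}$. Then $v^TA^{-1}v=1$, which gives $A\preceq G\preceq3A$ and $v^TG^{-1}v=1/3$. Clearly $v^Tx=0$ on $\mathcal K_J$, and this space contains $x_0,\dots,x_J$. Since $s_j$ is parallel to $u_j+a_ju_{j-1}$, we have $v^Ts_j=0$ for $J<j\le K$. Hence $v^Tx_k=\eta$ for $J<k\le K+1$.

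For $x=\sum\xi_ju_j$ let $d(x)^2=\sum_{j\ge J}\xi_j^2$ and $\chi(x)=\phi(10^4d(x)^2/E_J)$. Define

$$f(x)=q(x)+(1-\chi(x))(v^Tx-\eta)^2+\chi(x)(v^Tx)^2.\tag{3.6}$$

(ii) We have $q(x)=\sum(\xi_j^2/2-\sqrt{E_j}\,\xi_j)$, and Lemma 3.1 gives $\sum_{j\ge J}E_j\le34\cdot23E_J<28^2E_J$. Let $q_J=-\frac12\sum_{j<J}E_j$. On the support of $\chi$ we have $d(x)\le\sqrt{E_J}/100$, and therefore

$$f(x)\ge q(x)\ge q_J-0.28E_J>q_J-0.32E_J=q(x_{J+1}).$$

The values $q(x_k)$ decrease, so $x_{J+1},\dots,x_{K+1}$ lie outside this support. On $\mathcal K_J$ we have $\chi=1$ and $\nabla\chi=0$. This proves (b). It also shows that the level set in (a) does not meet the support.

(iii) The function $f$ differs from the quadratic function $q(x)+(v^Tx-\eta)^2$ by $\eta\,\chi(x)(2v^Tx-\eta)$. On the support of $\chi$ we have $|v^Tx|\le d(x)\le\sqrt{E_J}$. Further, $|\eta|\le2\epsilon\sqrt{E_J}$, and the derivatives of $\chi$ of order $i\le3$ are bounded by $CE_J^{-i/2}$. The second and third derivatives of the difference are thus bounded by $C\epsilon$ and $C\epsilon/\sqrt{E_J}$. This proves (a).

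(iv) From $\tilde y_K-G\tilde s_K=-2v\,v^T\tilde s_K$ and (3.5) we get $e_K^2=4\nu_K^2/3\ge4/15>1/4$. The next step is parallel to $u_{K+1}+a_{K+1}u_K$, and $y_{K+1}=Gs_{K+1}$ by (1.1) and (ii). Using (3.2) and (3.5), we obtain

$$\tilde\Delta_K^{K+1}=\frac{4\nu_K^4a_{K+1}^2}{1+a_{K+1}^2+2\nu_K^2a_{K+1}^2}\ge\frac4{135}>\delta_2.\qquad\square$$

For $J=0$ and large $K$, the function $f$ is uniformly convex, with a condition number bounded independently of $K$. All pairs $(s_k,y_k)$ with $k\ge1$ are exact. Yet a deviation of order $\epsilon$ near $x_0$ interrupts the sequence of corrections after $O(\log(1/\epsilon))$ iterations.

## 4 Renewal of the corrected vectors

By Theorem 3.2(b), a test which uses only the computed data cannot reject the wrong pair without also rejecting an exact pair for $q$. We therefore occasionally compute $\tilde y_k$ from an additional gradient. The idea resembles residual replacement in Krylov methods [12] and the additional gradient differences used for noisy functions in [16]. The point here is how rarely it is needed.

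**Algorithm 4.1**

*Data:* The parameters of Algorithm VL, not necessarily standard, and $\Lambda=9n/\sqrt{\delta_1}$.

*Step 0: Initiation.* Choose $x_0$ and set $H_0=I$, $k=0$, $\ell=0$.

*Step 1: Line search and correction.* Determine $x_{k+1}$, $\mathcal I_k$, $\tilde s_k$ and $\tilde y_k$ as in Algorithm VL.

*Step 2: Renewal.* If

$$k-\ell>\max\Big\{\sqrt\ell,\ \frac{\ln(|g_0|/|g_\ell|)}{2\ln\Lambda}\Big\},\tag{4.1}$$

set $\tilde y_k:=g_{k+1}-\nabla f(x_{k+1}-\tilde s_k)$, $\tilde b_k:=\tilde s_k^T\tilde y_k$, $\mathcal I_k:=\{k\}$ and $\ell:=k$.

*Step 3: Update.* Define $H_{k+1}$ as in Algorithm VL or its full-memory variant, set $k:=k+1$ and go to Step 1.

No stored pair is deleted in Step 2. Relations (1.4) remain valid, because after a renewal they involve only the renewed pair and its successors.

**Lemma 4.1.** *Let $f$ be a strictly convex quadratic function. As long as Algorithm VL takes unit steps and keeps index $k-1$ in each iteration $k\ge1$, the limited-memory Algorithm 4.1 generates the same $x_{k+1}$, $\tilde s_k$ and $\tilde y_k$.*

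**Proof.** Step 2 does not change $\tilde y_k$, so it suffices to show that the older indices have zero coefficients. We argue as in Theorem 3.3 of [14]. Suppose that the stored vectors $\tilde s_i$, $i\le k$, are conjugate and that those with $i<k$ are orthogonal to $g_{k+1}$. This is trivial for $k=0$.

For all stored indices we then have $H_{k+1}\tilde y_i=\tilde s_i$, and so $\tilde s_i^Ty_{k+1}=s_{k+1}^T\tilde y_i=-g_{k+1}^T\tilde s_i$. This vanishes for $i<k$ and gives $g_{k+2}^T\tilde s_i=0$ for $i\le k$. The correction with index $k$ makes $\tilde s_{k+1}$ conjugate to all stored vectors, which completes the induction. □

## 5 Convergence

**Assumption 5.1.** *The function $f$ is twice differentiable, $\underline GI\preceq\nabla^2f(x)\preceq\overline GI$ on $\mathcal R^N$ with $\underline G>0$, and $\nabla^2f$ has Lipschitz constant $M$.*

Let $x^*$ be the minimizer, $G=\nabla^2f(x^*)$ and $B_k=H_k^{-1}$. We suppose that $g_k\ne0$ for all $k$. Two known results will be used.

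**Lemma 5.1** ([2], Theorems 2.1 and 3.2). *Let positive definite matrices $H_k$, $k\ge1$, be generated by successive updates (1.2) with arbitrary pairs satisfying $0<|\tilde s_k|^2+|\tilde y_k|^2\le C\tilde b_k$.*

- *(a) There is $c>0$ such that, for every $k$, at least half of the indices $1\le j\le k$ satisfy $\tilde s_j^TB_j\tilde s_j\ge c|\tilde s_j|^2$ and $|B_j\tilde s_j|\le|\tilde s_j|/c$.*
- *(b) If $\sum|\tilde y_k-G\tilde s_k|/|\tilde s_k|<\infty$, then $|(B_k-G)\tilde s_k|/|\tilde s_k|\to0$.*

**Lemma 5.2** ([5], Theorem 6.4). *If $x_k\to x^*$ and $|(B_k-G)s_k|/|s_k|\to0$, then $t_k=1$ satisfies (1.1) for all large $k$ and the convergence is Q-superlinear.*

**Theorem 5.1.** *Under Assumption 5.1, both variants of Algorithm 4.1 satisfy*

$$|g_k|\le C\vartheta^k|g_0|,\qquad e_k\le C\vartheta^k,\qquad k\ge0,$$

*with some $\vartheta<1$, and iterations $0,\dots,k$ use at most $\min\{3\sqrt k,\,C\ln(k+2)\}$ additional gradients. In the limited-memory variant, $C$ and $\vartheta$ depend only on the parameters, $\underline G$, $\overline G$ and an upper bound for $M|g_0|$, not on $N$.*

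**Proof.** (i) Every true pair of differences satisfies $|s|^2+|y|^2\le Cs^Ty$. By (1.5), a bound of this form holds for every pair used in a correction, so $\|P_k\|\le C$. Using also $\tilde b_k\ge\delta_1b_k$, we get

$$|s_k|/C\le|\tilde s_k|\le C|s_k|,\qquad|\tilde s_k|^2+|\tilde y_k|^2\le C\tilde b_k.\tag{5.1}$$

These inequalities survive Step 2, which produces a true pair.

(ii) Let $\omega_k$ be the cosine of the angle between $s_k$ and $-g_k$. Conditions (1.1) give the standard estimate

$$f(x_{k+1})-f(x^*)\le\big[1-2\varepsilon_1(1-\varepsilon_2)\omega_k^2\,\underline G/\overline G\big]\,(f(x_k)-f(x^*)).\tag{5.2}$$

By (5.1), one update increases $\|B\|$ by at most $C$ and increases $\|H\|$ to at most $C(\|H\|+1)$. In the limited-memory variant we thus have $\|H_k\|,\|B_k\|\le C$ and $\omega_k\ge1/C$.

In the full-memory variant, (1.3) and (1.4) give

$$B_ks_k=B_k\tilde s_k+\sum_{i\in\underline{\mathcal I}_k}\frac{s_k^T\tilde y_i}{\tilde b_i}\tilde y_i,\qquad s_k^TB_ks_k=\tilde s_k^TB_k\tilde s_k+\sum_{i\in\underline{\mathcal I}_k}\frac{(s_k^T\tilde y_i)^2}{\tilde b_i}.\tag{5.3}$$

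Hence $\omega_j\ge1/C$ for the indices from Lemma 5.1(a). In both cases (5.2) yields, with some $c>0$,

$$L_k:=\ln(|g_0|/|g_k|)\ge ck-C.\tag{5.4}$$

(iii) Let $\bar e_k$ be quantity (1.7) for the pair $(s_k,y_k)$, and use the variables of Section 2, in which $|\tilde s_i|^2+|\tilde y_i|^2=(2+e_i^2)\tilde b_i$. Suppose that $\bar e_k$ and all $e_i$, $i\in\underline{\mathcal I}_k$, are at most $\sigma\le1$. Then $|\tilde s_i|^2\le3\tilde b_i$, $|s_k|^2\le3b_k$ and $\|P_k\|\le1+3n/2$. If pair $k$ is not renewed, (2.1) gives

$$e_k\le(1+3n/2+6n)\,\sigma/\sqrt{\delta_1}\le\Lambda\sigma.\tag{5.5}$$

(iv) Let $\ell$ be the value of the counter after iteration $k$. Since $f(x_j)$ decreases, all $x_j$, $j\ge\ell$, lie within $C|g_\ell|$ of $x^*$. By (5.1), so does $x_{\ell+1}-\tilde s_\ell$. Hence $e_\ell$ and all $\bar e_j$, $j\ge\ell$, are at most $CM|g_\ell|$. Corrections after iteration $\ell$ use only indices $i\ge\ell$, so (5.5) implies

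$$e_k\le CM\Lambda^{k-\ell}|g_\ell|,\tag{5.6}$$

provided that the right side is at most one.

Inequality (4.1) fails for $k,\ell$. Together with (5.4), this gives $\Lambda^{k-\ell}\le C\exp(L_\ell/2)$ and $L_\ell\ge k/C-C$. The right side of (5.6) is thus at most $CM|g_0|\exp(-L_\ell/2)\le CM|g_0|\vartheta^k$ with some $\vartheta<1$. This proves the estimate of $e_k$ once the last expression is at most one. For smaller $k$ we use $e_k\le C$, which follows from (5.1).

(v) The first renewal has index one. By (4.1) and (5.4), consecutive renewal indices satisfy $\ell'>\ell+\sqrt\ell$, hence $\sqrt{\ell'}\ge\sqrt\ell+1/3$, and also $\ell'\ge(1+1/C)\ell-C$. These inequalities give the two bounds for their number. □

**Theorem 5.2.** *Under Assumption 5.1, the full-memory variant of Algorithm 4.1 converges Q-superlinearly. If $G$ is a multiple of $I$, so does the limited-memory variant.*

**Proof.** In the full-memory variant, (5.3) and (1.3) give

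$$(B_k-G)s_k=(B_k-G)\tilde s_k+\sum\nolimits_{i\in\underline{\mathcal I}_k}(s_k^T\tilde y_i/\tilde b_i)(\tilde y_i-G\tilde s_i).$$

The right side is $o(|s_k|)$ by Theorem 5.1, Lemma 5.1(b) and (5.1).

If $G$ is a multiple of $I$, then $\zeta_kI\to G^{-1}$. Update (1.2) with an exact pair leaves $G^{-1}$ unchanged, and it is uniformly continuous for bounded $H$ and normalized pairs satisfying (5.1). Since $e_k\to0$, the limited-memory matrices satisfy $H_k\to G^{-1}$. In both cases Lemma 5.2 applies. □

By Theorem 3.1, both assertions are false without Step 2.

## 6 A lower bound for the number of additional gradients

Let $\mathcal F$ be the class of problems, of any dimension, which satisfy $|g_0|\le1$ and Assumption 5.1 with $\underline G=\underline A/2$, $\overline G=4\overline A$, $M=1$. A *gradient-span method* learns about $f$ only from values and gradients at points of $x_0+\mathrm{span}\{\text{gradients already computed}\}$. An evaluation in iteration $i$ is *additional* if it is made at a point other than $x_0,\dots,x_{i+1}$. We combine Theorem 3.2 with the usual counting of Krylov dimensions, see [9].

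**Theorem 6.1.** *Consider a deterministic gradient-span method which returns $x_{k+1}$, $\tilde s_k$, $\tilde y_k$ in iteration $k$. Suppose that*

- *(a) for the functions $q$ in (3.3) with $x_0=0$, it returns the same vectors as Algorithm VL with standard parameters, for $k\le N-2$,*
- *(b) there is $k_0$ such that $e_k\le1/2$ for all $k\ge k_0$ and all problems in $\mathcal F$.*

*Then for $q$ and $1\le k\le N-3$, it makes at least $\log_8k-C$ additional evaluations in iterations $0,\dots,k$, where $C$ depends only on $k_0$.*

**Proof.** Since $(2/3)^j\beta^{-j/2}\to0$, there is an integer $j_0\ge\max(k_0,1)$ such that the function from Theorem 3.2 with $J=2j$, $K=4j$ belongs to $\mathcal F$ for all $j\ge j_0$. Its Hessian at the minimizer is $G$.

Let $p$ be the number of additional evaluations in question. We have $x_i\in\mathcal K_i$ and $\nabla q(\mathcal K_i)\subset\mathcal K_{i+1}$. All points evaluated in iterations $0,\dots,j$, $j\le k$, therefore lie in $\mathcal K_{j+1+p}$.

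Let $j\ge j_1:=\max(j_0,p+1)$ and $4j\le k$, and suppose that iterations $j+1,\dots,4j$ contain no additional evaluation. Then every point evaluated up to iteration $4j$ lies in $\mathcal K_{2j}$ or is one of $x_0,\dots,x_{4j+1}$. By Theorem 3.2(b), the method receives the same data for $f$ as for $q$ and returns the same pair. Theorem 3.2(c) gives $e_{4j}>1/2$, contrary to (b).

Each interval $(4^ij_1,4^{i+1}j_1]$, $i\ge0$, contained in $[0,k]$ thus includes an additional evaluation. Hence $k<4^{p+1}j_1\le8^{p+1}j_0$. □

The limited-memory Algorithm 4.1 with standard parameters satisfies (a) by Lemmas 3.2 and 4.1, and (b) by Theorem 5.1. The order $\log k$ is therefore optimal in this class of methods.

## 7 Conclusions

The corrections for conjugacy give a limited-memory method an unlimited memory for errors. In a region where the objective function is exactly quadratic, an old error can persist forever or grow exponentially, although all safeguards of the published algorithm are in use. For prescribed steps, the test $\tilde b\ge b/2$ prevents growth with one correction vector, while no test $\tilde b\ge\delta_1b$ with $\delta_1<1$ does so with two or more.

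Under Assumption 5.1, a logarithmic number of additional gradients removes the effect and leaves the conjugate unit-step iterations on quadratic functions unchanged. In the sense of Theorem 6.1, a smaller order is not sufficient. These are worst-case results. We have made no numerical experiments, and the constants in (4.1) were chosen for the proofs.
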